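# The price of fixed renewal dates for dynamic reinsurance with capital injections in the Cramér–Lundberg model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we measure what an insurer loses when its reinsurance treaty can be changed only every $h$ units of time, rather than continuously. The surplus follows the Cramér–Lundberg model with claims of finite variance. Shareholders receive dividends, and they either cover a deficit at unit cost $k\in(1,\infty]$ or declare bankruptcy. The loss is expressed as the additional initial capital that compensates for it. We take the worst case over all claim intensities, claim laws and families of per-claim treaties with non-negative net premium, for a given discount rate and given bounds on the claim variance and expected net income per unit of time. We prove that this worst case has exact order $\min\{(kh)^{1/3},h^{1/4}\}$ as $h\to0$, uniformly for $k$ bounded away from $1$. For proportional reinsurance with a higher loading than the insurer's own, and fixed finite $k$, the order improves to $h^{1/2}$, up to a logarithm. This exponent is also sharp.

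## 1 Introduction

In this paper, we compare two versions of the dividend problem with reinsurance and capital injections in the Cramér–Lundberg model. In the first, the treaty can be changed at any instant. In the second, it is chosen at the dates $0,h,2h,\dots$ and is binding in between. The second version was put forward by Aljaberi, Khedher and Mnif [1], because real treaties are written for fixed terms. Their simulations suggest that the frequency of renewal matters, but they do not quantify its effect on the value of the company. We determine how large this effect can be.

Most of the theory concerns the first version. We refer to [14, 8] for the ruin probability and to [3, 4] for dividends. Compulsory capital injections are studied in [11], and injections combined with the option of bankruptcy in [6, 2]. Reinsurance in discrete time is treated in [13, 7]. The continuous problem is attractive because the surplus is its only state variable. With fixed dates one must also record the treaty in force and the time until it expires. An estimate of the gap tells us how far the continuous theory can be trusted. Since a contract period may contain many claims, the estimate should not deteriorate with the claim intensity.

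Piecewise constant controls have also been studied in numerical analysis. For controlled diffusions on the whole space with Lipschitz data, Krylov [10] obtained an error of order $h^{1/6}$. Jakobsen, Picarelli and Reisinger [9] improved this to $h^{1/4}$, and [5] gives the same orders for Nisio semigroups. Zhong [15] derives a first-order expansion for a given jump-control model. These results do not give bounds that are uniform in the jump intensity in the presence of a solvency constraint and singular controls. In our problem, the behaviour near that constraint determines the exponent.

Let $V$ and $V_h$ be the two value functions. The *price of fixed renewal dates*, denoted by $P_h$, is the least additional capital $p$ such that $V_h(x+p)\ge V(x)$ for all $x\ge0$. Let $q$ be the discount rate, $\sigma^2<\infty$ the variance of the claims per unit of time, and $\mu$ a bound on the absolute expected net income rate. Put $\Sigma=\sigma/\sqrt q+\mu/q$. Our first contribution is the bound
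$$P_h\le C\,\Sigma\,\min\{(kqh)^{1/3},(qh)^{1/4}\}.\tag{1.1}$$
It holds for every claim intensity, claim law and family of per-claim treaties with non-negative net premium, and for every $k\in[k_0,\infty]$. The constant depends only on $k_0>1$ (Theorem 4.4). The case $k=\infty$ is the dividend and reinsurance problem without injections. For every such $k$ and all small $qh$, a model with two treaties attains (1.1) up to a constant (Theorem 5.1).

Our second contribution concerns the proportional treaties of [1], with $k<\infty$ and $qh\le1/2$. For these we prove
$$0\le V-V_h\le C\,k\,\Sigma\,\sqrt{qh}\,\log\frac1{qh}\tag{1.2}$$
with an absolute constant (Theorem 4.5). The exponent $1/2$ cannot be improved in that model (Theorem 5.2). Both sharpness statements concern the worst case: the extremal models depend on $h$.

The exponents in (1.1) have a simple heuristic explanation. Suppose that claims of size $\delta$ arrive at rate $\delta^{-2}$, and that the insurer buys full cover whenever its surplus falls below $\delta$. This happens about $1/\delta$ times per unit of time. Under fixed dates, a second claim precedes the next renewal with probability about $h/\delta^2$, and it costs about $\min(k\delta,1)$. The alternative is to hold $\delta$ more capital. Equating the two costs gives (1.1).

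As in [10, 9], we smooth a fixed-date value function and use it as an approximate supersolution of the continuous problem. Two further ingredients are needed. The first is a single smoothing kernel from which the fluctuation of one contract period can be factored out, for every treaty and up to a negligible error, leaving a non-negative kernel. Its construction uses a geometric series of majorants, a device familiar from Rubio de Francia's work on weights [12]. It confines the error to events that reach the boundary. The second ingredient is a pair of occupation estimates that control those events. No concavity, smoothness or barrier structure is assumed.

Section 2 states the problem. Section 3 studies the continuous problem and proves the occupation estimates. Section 4 proves (1.1) and (1.2), Section 5 gives the extremal examples, and Section 6 concludes.

## 2 Problem formulation

Claims arrive at the jump times $\tau_1<\tau_2<\cdots$ of a Poisson process with intensity $\lambda$. Their sizes $U_i$ are independent copies of a positive random variable $U$, independent of the arrivals, and
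$$\sigma^2=\lambda\mathbb E[U^2]<\infty .$$
We use the completed filtration generated by the claims.

Treaties are indexed by a Borel space $\mathcal U$. Under treaty $\alpha$, the insurer keeps the part $R(\alpha,y)\in[0,y]$ of a claim $y$ and receives net premium at rate $c(\alpha)\ge0$. Both functions are measurable. We write $U^\alpha=R(\alpha,U)$ and assume that
$$m(\alpha):=c(\alpha)-\lambda\mathbb E[U^\alpha]\in[-\mu,\mu]\qquad\text{for all }\alpha\in\mathcal U .$$
Some results use the following additional condition:
$$\mathcal U\subset[0,1],\qquad R(\alpha,y)=\alpha y,\qquad m(\alpha)\le\alpha\mu .\tag{P}$$
In [1], the insurer and the reinsurer have loadings $0<\eta_1<\eta_2$, and the admissible retentions are those $\alpha\in[0,1]$ with $c(\alpha)\ge0$. Then
$$m(\alpha)=\lambda\mathbb E[U]\,\big(\eta_1-(1-\alpha)\eta_2\big),\tag{2.1}$$
so (P) holds with $\mu=\lambda\mathbb E[U]\max(\eta_1,\eta_2-\eta_1)$.

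**Definition 2.1.** A strategy consists of a predictable $\mathcal U$-valued process $\alpha$, a bankruptcy time $\zeta$, dividends $L$ and injections $I$. Here $\zeta$ is a stopping time, and $L,I$ are adapted, non-decreasing and càdlàg, with $L_{0-}=I_{0-}=0$. No payment is made at or after $\zeta$. The strategy is *admissible* from $x\in\mathbb R$ if $\mathbb E\int e^{-qt}dI_t<\infty$ and
$$X_t=x+\int_0^tc(\alpha_s)\,ds-\sum_{\tau_i\le t}R(\alpha_{\tau_i},U_i)-L_t+I_t\ \ge0\qquad\text{for }t<\zeta .$$
It is an *$h$-strategy* if $\alpha$ is constant and $\mathcal F_{nh}$-measurable on each period $(nh,(n+1)h]$.

The criterion is
$$J=\mathbb E\int_{[0,\zeta)}e^{-qt}(dL_t-k\,dI_t),\qquad q>0,\quad k\in(1,\infty].$$
When $k=\infty$ we require $I\equiv0$ and use the convention $\infty\cdot0=0$. Let $V(x)$ be the supremum of $J$ over admissible strategies, and $V_h(x)$ the supremum over admissible $h$-strategies. We set
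$$P_h=\inf\{p\ge0:\ V_h(x+p)\ge V(x)\text{ for all }x\ge0\}.$$

**Remark 2.2.** As in [2], a deficit must be covered at once, and the shareholders decide when to stop covering. The policies in [1, Section 4], which cover deficits up to a limit $a$, are of this form. The limit is optimised here rather than prescribed.

We use the dynamic programming principle (DPP) in its standard form; see [4, 2, 1]. It states that the value is the supremum of the expected payments before a stopping time plus the discounted value of the surplus at that time, before any action is taken. For $h$-strategies we use it only at a renewal date.

Taking $1/q$ as the unit of time and $\Sigma$ as the unit of money, we may assume in all proofs of Sections 3 and 4 that
$$q=1,\qquad\sigma\le1,\qquad\mu\le1,\qquad h\le1 .\tag{2.2}$$
Larger $h$ is covered by the trivial bound noted at the start of Section 4. The theorems are stated in the original units. Constants $C$ are absolute unless a dependence is indicated.

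## 3 The value function under continuous adjustment

We proceed in three steps.

1. We reduce the problem to strategies of a simple form.
2. We record a verification identity.
3. We estimate the time that nearly optimal strategies spend near a given level.

For a treaty $\alpha$, let
$$\mathcal L_\alpha f(x)=c(\alpha)f'(x)+\lambda\mathbb E[f(x-U^\alpha)-f(x)]-f(x).$$
Put $\ell_\alpha(z)=\lambda\mathbb E(U^\alpha-z)^+$ for $z\ge0$, and $\ell_\alpha(z)=0$ for $z<0$. Then $\int\ell_\alpha\le1/2$, and $\ell_\alpha(z)\le1/(4z)$ for $z>0$. If $f'$ is absolutely continuous, Taylor's formula gives
$$\mathcal L_\alpha f(x)=m(\alpha)f'(x)-f(x)+\int f''(y)\,\ell_\alpha(x-y)\,dy .\tag{3.1}$$
For $z\ge0$ we also define
$$g_\alpha(z)=c(\alpha)-z-\lambda\mathbb E[U^\alpha\wedge z]=m(\alpha)-z+\ell_\alpha(z),\qquad j_\alpha(z)=1+\lambda\mathbb P(U^\alpha>z).$$
The function $g_\alpha$ is convex and decreasing, with right derivative $-j_\alpha$. It is the result of applying $\mathcal L_\alpha$ to $z\mapsto z^+$.

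### 3.1 Elementary properties

Let $D_i=(X_{\tau_i-}-R(\alpha_{\tau_i},U_i))^-$ be the deficit caused by the $i$-th claim. We call a strategy from $x\ge0$ *plain* if its only injections are the amounts $D_i$ at the times $\tau_i<\zeta$, and $\zeta$ is either infinite or a claim time with $D_i>0$. For $k<\infty$, put $a=V(0)/k$. A plain strategy is *regular* if $\zeta$ is the first claim time with $D_i>a$.

**Proposition 3.1.**

1. For $x\ge0$, plain strategies suffice in the definitions of $V$ and $V_h$.
2. For $x<0$, we have $V(x)=(V(0)+kx)^+$. For $x,s\ge0$, we have $V(x)\ge x$ and $s\le V(x+s)-V(x)\le ks$. The same statements hold for $V_h$.
3. The function $V$ is locally Lipschitz on $[0,\infty)$, and $\mathcal L_\alpha V\le0$ a.e. on $(0,\infty)$ for every $\alpha$.
4. If $k<\infty$ and $x\ge0$, regular strategies suffice in the definition of $V$.

*Proof.* 1. Keep $\alpha,L,\zeta$ and replace $I$ by the smallest process that keeps the surplus non-negative before $\zeta$. This process is at most $I$, so its discounted cost is no larger. Since $c\ge0$, any part of it beyond the deficits $D_i$ finances a simultaneous dividend. Cancelling that part against the dividend leaves the surplus unchanged and does not decrease $J$. Finally, if $X_\zeta\ge0$, continue without payments until the next deficit.

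2. The values are finite by part 1. The assertions follow by adding or removing a payment at time $0$.

3. Use treaty $\alpha$ without payments up to $t\wedge\tau_1$. The DPP and monotonicity give
$$V(x)\ge e^{-(1+\lambda)t}V(x+c(\alpha)t)+\frac{\lambda}{1+\lambda}\big(1-e^{-(1+\lambda)t}\big)\mathbb EV(x-U^\alpha).$$
This implies local Lipschitz continuity if some $c(\alpha)$ is positive. Otherwise $V(x)=x$. Now let $t\downarrow0$ at a point of differentiability.

4. For $y\in\{x,0\}$, choose a plain $\varepsilon$-optimal strategy from $y$. Let $\vartheta$ and $D$ be the time and size of its first deficit. The DPP and part 2 give
$$V(y)-\varepsilon\le\mathbb E\Big[\int_{[0,\vartheta)}e^{-t}dL_t+e^{-\vartheta}(V(0)-kD)\mathbf 1_{D\le a}\Big].$$
Follow the strategy from $x$ until $\vartheta$. If $D>a$, declare bankruptcy. Otherwise inject $D$, start the strategy from $0$, and repeat. This defines a regular strategy. Since $\mathbb Ee^{-\vartheta}\le\lambda/(1+\lambda)$, it earns at least $V(x)-(1+\lambda)\varepsilon$. ∎

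In particular, for $k<\infty$,
$$P_h\le\sup_{x\ge0}\,(V-V_h)(x)\le kP_h .$$

### 3.2 A verification identity

For a plain strategy, write
$$\langle\varphi(X,\alpha)\rangle=\mathbb E\int_0^\zeta e^{-t}\varphi(X_t,\alpha_t)\,dt,\qquad \mathcal I=\mathbb E\int e^{-t}dI_t .$$
Let $\mathcal D$ be the measure on $[0,\infty)$ that records discounted dividends by the level from which they are paid. With $L^c$ the continuous part of $L$, it is defined by
$$\int\varphi\,d\mathcal D=\mathbb E\Big[\int e^{-t}\varphi(X_t)\,dL^c_t+\sum_te^{-t}\int_{X_t}^{X_t+\Delta L_t}\varphi(y)\,dy\Big].$$
Its total mass is denoted by $|\mathcal D|$, so that $J=|\mathcal D|-k\mathcal I$.

**Lemma 3.2.** Let $f$ be continuous on $\mathbb R$ and $C^1$ on $[0,\infty)$, with $f$ and $f'$ of at most linear growth. For every plain strategy from $x\ge0$,
$$\mathbb E[e^{-\zeta}f(X_\zeta)]=f(x)+\langle\mathcal L_\alpha f(X)\rangle-\int f'd\mathcal D+\mathbb E\sum_{\tau_i<\zeta}e^{-\tau_i}\big(f(0)-f(-D_i)\big).\tag{3.2}$$
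Consequently,
$$\begin{aligned}J={}&f(x)+\langle\mathcal L_\alpha f(X)\rangle-\int(f'-1)\,d\mathcal D-\mathbb E[e^{-\zeta}f(X_\zeta)]\\&-\mathbb E\sum_{\tau_i<\zeta}e^{-\tau_i}\big(kD_i-f(0)+f(-D_i)\big).\end{aligned}\tag{3.3}$$

*Proof.* Apply the change of variables formula to $e^{-t}f(X_t)$ up to $t\wedge\zeta$, and compensate the claim jumps. Both $X_t$ and $L_t$ are at most $x+t\sup c$, so we may take expectations and let $t\to\infty$. ∎

We shall twice use (3.3) for a non-decreasing $f$ that is only locally Lipschitz on $[0,\infty)$. This means applying it to $\varepsilon^{-1}\int_0^\varepsilon f(\cdot+s)\,ds$ and letting $\varepsilon\downarrow0$. Averaging preserves any a.e. upper bound on $\mathcal L_\alpha f$ that is non-increasing in $x$.

### 3.3 Occupation estimates

We call a strategy from $x$ *nearly optimal* if $J\ge V(x)-h$. The second part of the next lemma is a local time bound of Tanaka type.

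**Lemma 3.3.**

1. We have $V(x)\le x+2$ for $x\ge0$, and $V(x)=V(2)+x-2$ for $x\ge2$.
2. Let $k\ge k_0>1$. For a plain, nearly optimal strategy from $x\in[0,2]$ and any integrable $\Phi\ge0$,
$$|\mathcal D|\le C,\qquad\Big\langle\int\Phi(y)\,\ell_\alpha(X-y)\,dy\Big\rangle\le C\int\Phi ,\tag{3.4}$$
where $C$ depends only on $k_0$.

*Proof.* For a plain strategy,
$$\mathbb E[e^{-\zeta}X_\zeta^-]\le\Big(\mathbb E\sum_ie^{-2\tau_i}U_i^2\Big)^{1/2}\le1 .\tag{3.5}$$
Thus (3.2) with $f(y)=y$ gives
$$|\mathcal D|+\langle X\rangle\le x+2+\mathcal I,\qquad J\le x+2-(k-1)\mathcal I.\tag{3.6}$$

1. The first assertion follows from (3.6). For the second, let $f(x)=V(x\wedge2)+(x-2)^+$. For $x>2$ and $z\ge0$ we have $f(x-z)\le(f(x)-z)^+$. Hence $\mathcal L_\alpha f(x)\le g_\alpha(f(x))\le g_\alpha(2)<0$. On $(0,2)$ we have $\mathcal L_\alpha f=\mathcal L_\alpha V\le0$ a.e. So (3.3) yields $V\le f$, and Proposition 3.1 gives the reverse inequality.

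2. By (3.6), $\mathcal I\le3/(k_0-1)$, and so $|\mathcal D|+\langle X\rangle\le C$. Assume $\int\Phi=1$, and define $f$ by $f(0)=0$ and $f'(y)=\int_{-\infty}^y\Phi$. Then (3.2) gives $\langle\mathcal L_\alpha f(X)\rangle\le|\mathcal D|$. By (3.1), the occupation term in (3.4) is at most $|\mathcal D|+1+\langle X\rangle$. ∎

For proportional treaties we can say more near zero. Put
$$G(s)=\lambda\mathbb E[U^2;U\le s]\le1,\qquad\mathcal I_r=\mathbb E\sum_{\tau_i<\zeta}e^{-\tau_i}(D_i\wedge r).$$

**Lemma 3.4.** Assume (P) and $k<\infty$. Let $G(s)>0$ and $r=4s/G(s)$.

1. Every plain strategy satisfies $\langle\alpha^2e^{-X/s}\rangle\le5r(r+\mathcal I_r)$.
2. If $s\ge h$, every regular, nearly optimal strategy satisfies
$$\big\langle g_\alpha^+(X+a)\mathbf 1_{X<s}\big\rangle\le C\,\frac{s}{G(s)} .$$

*Proof.* By (P), $g_\alpha^+(z)\le(\alpha-z)^++\lambda\mathbb E(\alpha U-z)^+$. Since $g_\alpha$ decreases, it follows that
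$$\int_0^\infty g_\alpha^+\le\alpha^2,\qquad g_\alpha(r)\le\alpha^2/r .\tag{3.7}$$

1. Define a continuous function $f$ by $f(\infty)=0$ and
$$f'(y)=-e^{-\max(y,-s)/s}\ \text{ for }y>-r,\qquad f'(y)=0\ \text{ for }y<-r .$$
Then $0\le f\le er$ and $|f'|\le e$. For $y,z\ge0$,
$$f(y-z)-f(y)\ge e^{-y/s}\Big(z\wedge r+\frac{z^2}{2s}\mathbf 1_{z\le s}\Big).$$
Using (3.7), we obtain for $y\ge0$
$$\mathcal L_\alpha f(y)\ge e^{-y/s}\Big(\frac{\alpha^2G(s)}{2s}-g_\alpha(r)-r-s\Big)\ge\frac{\alpha^2}{r}e^{-y/s}-2r .$$
On the other hand, (3.2) gives $\langle\mathcal L_\alpha f(X)\rangle\le er+e\mathcal I_r$. This proves part 1.

2. Let $\omega(y)=k(y+a)^+-V(y)$. This function is non-decreasing, vanishes on $(-\infty,0]$, and is at most $ky^+$. Put
$$\Gamma=\frac{2\omega(r)}{kr^2}\le\frac2r .$$
We show that $\Gamma$ controls both $g_\alpha$ and the injections.

First let $F(y)=\int_0^yg_\alpha(z)\,\omega(y-z)\,dz$. Then $F(0)=F'(0)=0$, and for a.e. $y>0$,
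$$F''(y)=c(\alpha)\omega'(y)-\int_0^yj_\alpha(y-z)\omega'(z)\,dz=\mathcal L_\alpha\omega(y)\ge kg_\alpha(y+a).$$
The inequality is Proposition 3.1(3). Hence $F(r)\ge kr^2g_\alpha(r+a)/2$, while $F(r)\le\alpha^2\omega(r)$ by (3.7). Therefore
$$g_\alpha(r+a)\le\alpha^2\Gamma .\tag{3.8}$$

Next apply (3.3) to $f=\frac1{2r}\int_0^{2r}V(\cdot+z)\,dz$. We have $f\ge0$ and $f'\le k$ everywhere, and $f'\ge1$ and $\mathcal L_\alpha f\le0$ on $[0,\infty)$. On $[-r,0]$ we also have $k-f'\ge\omega(r)/(2r)=k\Gamma r/4$. Thus
$$\tfrac14k\Gamma r\,\mathcal I_r\le f(x)-J\le kr+h,\qquad\text{and so}\qquad\Gamma\mathcal I_r\le8 .\tag{3.9}$$

Finally, for every regular strategy, whether or not (P) holds, compensation gives
$$\langle j_\alpha(X+a)\rangle=\mathbb E[1-e^{-\zeta}]+\mathbb E\sum_{\tau_i\le\zeta}e^{-\tau_i}\mathbf 1_{D_i>a}=1 .\tag{3.10}$$
By convexity and (3.8), $g_\alpha^+(y+a)\le rj_\alpha(y+a)+\alpha^2\Gamma$ for $y\ge0$. Part 1, (3.9) and (3.10) now give
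$$\big\langle g_\alpha^+(X+a)\mathbf 1_{X<s}\big\rangle\le r+5er\,\Gamma(r+\mathcal I_r)\le(1+50e)\,r .\qquad∎$$

## 4 Upper bounds for the price of fixed renewal dates

For every $h$, we have $x\le V_h(x)\le V(x)\le x+2$ on $[0,\infty)$. We may therefore assume throughout this section that $h$ is smaller than an absolute constant. We write $\beta=\sqrt h$.

### 4.1 One contract period

Fix a treaty $\alpha$ and set
$$Y_t=c(\alpha)t-\sum_{\tau_i\le t}R(\alpha,U_i),\qquad H=\sup_{s\le t\le h}(Y_t-Y_s),\qquad\Xi=\sum_{\tau_i\le h}U_i\mathbf 1_{U_i>\beta}.$$
The variable $\Xi$ does not depend on $\alpha$. It satisfies $\mathbb E\Xi\le\beta$ and $\mathbb E\Xi^2\le2h$.

Let $T$ be an independent time with density $e^{-t}/(1-e^{-h})$ on $[0,h]$. For a Lipschitz $C^1$ function $f$, Dynkin's formula and translation invariance give
$$e^{-h}\mathbb Ef(x+Y_h)-f(x)=(1-e^{-h})\,\mathcal L_\alpha\big[\mathbb Ef(\cdot+Y_T)\big](x).\tag{4.1}$$

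**Lemma 4.1.** There is a random variable $K$ such that
$$\sup_{t\le h}|Y_t|\le K+\Xi,\qquad H\le2K,\qquad\mathbb P(K\ge y)\le41e^{-y/\beta}.$$
In particular, if $B\ge16\beta\log(1/h)$, then $\mathbb E[1+H;H\ge B/2]\le Ch^2$.

*Proof.* Remove from $Y$ the claims with $U_i>\beta$, and let $K$ be the supremum on $[0,h]$ of the absolute value of the remaining process. The first two inequalities are immediate.

The remaining process is the sum of a drift, of absolute value at most $1+1/\beta$, and a martingale $M$ with jumps bounded by $\beta$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we have $\mathbb Ee^{\pm M_h/\beta}\le e$. Doob's inequality gives $\mathbb P(K\ge y)\le2e^3e^{-y/\beta}$. The last assertion follows by Cauchy–Schwarz. ∎

Fix a buffer $B$ with $16\beta\log(1/h)\le B\le1$. Let $u(y)$ be the supremum of $J$, from initial surplus $y+B$, over the $h$-strategies that satisfy $X_{nh}\ge B$ whenever $nh<\zeta$. Proposition 3.1(2) holds for $u$, with the same proof. Moreover,
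$$u(y)\le V_h(y+B),\qquad u(y)-y^+\text{ is non-decreasing with values in }[0,3].\tag{4.2}$$
Put $a_h=u(0)/k\le3/k$. For $k<\infty$, define
$$\omega_h(y)=k(y+a_h)^+-u(y).$$
Then $\omega_h=0$ on $(-\infty,0]$ and $0\le\omega_h'\le k-1$.

For $k<\infty$ and $y\ge0$, consider the following policy for one period, described in terms of $Z=X-B$. Start at $Z_0=y$, use treaty $\alpha$, and pay no dividends. Declare bankruptcy at the first time $\zeta'$ at which a claim takes $Z$ below $-a_h$. Before that time, inject just enough to keep $Z\ge-B$. Then
$$Z_t\le\max(y+Y_t,\,H-B)\qquad\text{for }t\le h,\ t<\zeta' .\tag{4.3}$$
As long as $y+Y$ has not become negative, we have $t<\zeta'$ and $Z_t=y+Y_t$. For $y<0$ we put $\zeta'=0$.

**Lemma 4.2.**

1. If $k<\infty$, then for all $y\in\mathbb R$,
$$e^{-h}\mathbb E\omega_h(y+Y_h)-\omega_h(y)\ge(1-e^{-h})\,k\,\mathbb E[g_\alpha(Z_T+a_h);T<\zeta']-Ckh^2 .$$
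2. If $k\le\infty$ and $a_h\le B/2$, then $e^{-h}\mathbb Eu(y+Y_h)\le u(y)+Ch^2$ for all $y\ge0$.

*Proof.* 1. For $y<0$ the left side is non-negative. Let $y\ge0$. The DPP for the policy above gives
$$u(y)\ge\mathbb E\Big[e^{-h}u(Z_h)\mathbf 1_{h<\zeta'}-k\int_0^he^{-t}dI_t\Big].$$
Dynkin's formula for $(Z+a_h)^+$, which vanishes at $\zeta'$, gives
$$\mathbb E\Big[e^{-h}(Z_h+a_h)\mathbf 1_{h<\zeta'}-\int_0^he^{-t}dI_t\Big]=y+a_h+\mathbb E\int_0^{h\wedge\zeta'}e^{-t}g_\alpha(Z_t+a_h)\,dt .$$
Subtract $k$ times this identity from the preceding inequality. By (4.3), $\omega_h(Z_h)\le\omega_h(y+Y_h)+k(H-B)^+$ on $\{h<\zeta'\}$. Lemma 4.1 completes the argument.

2. This time make no payments, and declare bankruptcy when $y+Y$ falls below $-B$. If that happens by time $h$, then $y+Y_h<H-B$. Since $u$ vanishes below $-a_h$, it follows that $u(y+Y_h)\le(H+3)\mathbf 1_{H\ge B/2}$ on this event. Now apply the DPP and Lemma 4.1. ∎

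### 4.2 A smoothing kernel common to all treaties

By (4.1), a one-period inequality becomes an inequality for $\mathcal L_\alpha$ after averaging over $Y_T$. The law of $Y_T$ depends on $\alpha$, whereas verification requires one function for all treaties. The next proposition removes this dependence.

**Proposition 4.3.** There is an absolute constant $C_1\ge1$ with the following property. Let $\varepsilon\ge2C_1\beta$, let $N$ be an integer with $N\varepsilon\ge\beta\log(1/h)$, and suppose that $B=16N\varepsilon\le1$. Put $\Delta=(C_1\beta/\varepsilon)^N$.

Then there are random variables $S$ and $\Theta\ge0$, not depending on $\alpha$, and random variables $S_\alpha$, all independent of the claims and of $T$, such that the following statements hold. We write $\rho$ for the density of $S$ and $\tilde S_\alpha=S_\alpha+Y_T$.

1. The variable $S_\alpha$ has a density bounded by $2\rho$. The density of $\tilde S_\alpha$ is at most $\rho+\rho^*$, where $\rho^*\ge0$ does not depend on $\alpha$ and $\int\rho^*\le\Delta$.
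2. For every $k$-Lipschitz function $f$,
$$\big|\mathcal L_\alpha\big[\mathbb Ef(\cdot+S)-\mathbb Ef(\cdot+\tilde S_\alpha)\big]\big|\le Ck\Delta/\varepsilon .$$
3. We have $\mathbb E|S|\le CB$ and $\mathbb P(|S-3B|>B+\Theta)\le h$.
4. For every non-decreasing subadditive $\phi$ on $[0,\infty)$ with $\phi(0)=0$,
$$\mathbb E\phi(\Theta)\le\frac{Ch}{\varepsilon}\,\lambda\mathbb E[U\phi(U);U>\beta].$$
In particular, $\mathbb E\Theta\le Ch/\varepsilon$.

*Proof.* **Construction.** Let
$$Q(y)=41e^{-y/(2\beta)}+\mathbb P(2\Xi\ge y).$$
By Lemma 4.1, $\mathbb P(|Y_T|\ge y)\le Q(y)$ for every treaty. Also,
$$82\beta\le\int_0^\infty Q\le84\beta,\qquad\int_0^\infty yQ(y)\,dy\le Ch .$$

Let $\nu_\alpha$ be the law of $Y_T$, let $\kappa$ be the uniform density on $[0,\varepsilon]$, and put $e_\alpha=\kappa-\kappa*\nu_\alpha$. Writing both terms as differences of distribution functions shows that, almost everywhere,
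$$|e_\alpha|\le\tfrac12\bar e,\qquad\text{where }\ \bar e(y)=\frac2\varepsilon\big(Q(|y|)+Q(|y-\varepsilon|)\big).$$
With $C_1=672$, the mass $\theta=\int\bar e=\frac8\varepsilon\int_0^\infty Q$ is at most $C_1\beta/\varepsilon\le1/2$.

In what follows, products and powers of kernels are convolutions. Let $\kappa_B$ be the uniform density on $[3B,3B+\varepsilon]$ and let $n_\theta=\sum_{i<N}\theta^i\ge1$. With indices starting at $0$, define
$$\rho=\frac{\kappa_B}{n_\theta}\sum_{i<N}\bar e^{\,i}\kappa^{N-i},\qquad\rho_\alpha=\frac{\kappa_B}{n_\theta}\sum_{i+j<N}\bar e^{\,i}e_\alpha^{\,j}\kappa^{N-i-j}.$$
The terms of $\rho_\alpha$ with $j=0$ sum to $\rho$. The terms with a given $j\ge1$ have integral zero, and their sum is bounded in absolute value by $2^{-j}\rho$. Hence $\rho_\alpha$ is a probability density with $0\le\rho_\alpha\le2\rho$. Let $S$ and $S_\alpha$ have densities $\rho$ and $\rho_\alpha$.

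**Statements 1 and 2.** Since $\kappa\nu_\alpha=\kappa-e_\alpha$, the sum over $j$ telescopes:
$$\rho-\rho_\alpha\nu_\alpha=\kappa_Bw_\alpha,\qquad w_\alpha=\frac1{n_\theta}\sum_{i<N}\bar e^{\,i}e_\alpha^{\,N-i}.$$
Here $\int w_\alpha=0$ and $|w_\alpha|\le\bar e^{\,N}$. Statement 1 follows with $\rho^*=\kappa_B\bar e^{\,N}$.

We also have $\int|y|\,\bar e^{\,N}(y)\,dy\le CN\varepsilon\theta^N\le C\Delta$. So the function $\psi$ in square brackets in statement 2 satisfies
$$|\psi|\le Ck\Delta,\qquad|\psi'|\le k\Delta,\qquad|\psi''|\le2k\Delta/\varepsilon .$$
Statement 2 now follows from (3.1).

**Statements 3 and 4.** We can realise $S$ as
$$S=3B+\xi_1+\dots+\xi_\iota+\xi_0,\qquad 0\le\xi_0\le(N+1)\varepsilon\le B/2 .$$
Here $\mathbb P(\iota=i)=\theta^i/n_\theta$ for $i<N$, so $\mathbb E\iota\le4\theta$. The variables $\xi_1,\xi_2,\dots$ are independent of each other and of $\iota$, with density proportional to $Q(|y|)$. This gives $\mathbb E|S|\le CB$.

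The two terms of $Q$ express the law of $|\xi_l|$ as a mixture. Accordingly write $|\xi_l|=\xi_l'+\xi_l''$, where only the variable belonging to the selected component is non-zero. Put $\Theta=\sum_{l=1}^{\iota}\xi_l''$. The first component is exponential with mean $2\beta$, so $\mathbb Ee^{\xi_l'/(4\beta)}\le2$. Therefore
$$\mathbb P\Big(\sum_{l=1}^{N}\xi_l'>B/2\Big)\le2^Ne^{-2N\varepsilon/\beta}\le h ,$$
which completes statement 3.

By subadditivity,
$$\mathbb E\phi(\Theta)\le4\theta\,\mathbb E\phi(\xi_1'')=\frac{32}\varepsilon\int_0^\infty\phi(y)\,\mathbb P(2\Xi\ge y)\,dy\le\frac{128}\varepsilon\,\mathbb E[\Xi\phi(\Xi)].$$
Subadditivity and the second moment formula for Poisson sums give
$$\mathbb E[\Xi\phi(\Xi)]\le h\lambda\mathbb E[U\phi(U);U>\beta]+\mathbb E\Xi\cdot h\lambda\mathbb E[\phi(U);U>\beta].$$
Since $\mathbb E\Xi\le\beta$, the second term is at most the first. ∎

We now combine the last two results, for $k<\infty$ and $B=16N\varepsilon$. Given $x\ge0$, start the one-period policy at $y=x+S_\alpha$. Averaging Lemma 4.2(1) and using (4.1), we obtain
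$$\mathcal L_\alpha\big[\mathbb E\omega_h(\cdot+\tilde S_\alpha)\big](x)\ge k\,\mathbb E[g_\alpha(Z_T+a_h);T<\zeta']-Ckh .\tag{4.4}$$

Let $\mathcal E=\{x+S_\alpha+\inf_{t\le T}Y_t<0\}$. Outside $\mathcal E$ we have $T<\zeta'$ and $Z_T=x+\tilde S_\alpha\ge0$. By Lemma 4.1 and statements 1 and 3 of Proposition 4.3,
$$\mathbb P(\mathcal E)\le p(x):=Ch+2\,\mathbb P(\Theta+\Xi>x+B)\le\frac{Ch}{\varepsilon B}.\tag{4.5}$$
The last inequality uses $\mathbb E\Theta\le Ch/\varepsilon$ and $\mathbb E\Xi^2\le2h$.

### 4.3 Arbitrary treaties

**Theorem 4.4.** For every $k_0>1$ there is a constant $C$, depending only on $k_0$, such that for every model of Section 2 with $k\in[k_0,\infty]$ and every $h>0$,
$$P_h\le C\,\Sigma\,\min\{(kqh)^{1/3},(qh)^{1/4}\}.$$

*Proof.* We work under (2.2), and constants may depend on $k_0$. Put $\varepsilon=\min\{(kh)^{1/3},h^{1/4}\}$. By Proposition 3.1 and Lemma 3.3(1), it is enough to prove
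$$J\le V_h(x+C\varepsilon)+C\varepsilon\tag{4.6}$$
for a plain, nearly optimal strategy from $x\in[0,2]$.

**First case: $k\le h^{-1/4}$.** Here $\varepsilon=(kh)^{1/3}\in[h^{1/3},h^{1/4}]$. Apply Proposition 4.3 with $N=6$. Then $B=96\varepsilon$, $\Delta\le Ch$, and
$$\mathbb P\big(S\notin(B,5B)\big)\le Ch/\varepsilon^2\le C\varepsilon .\tag{4.7}$$
Let $f=\mathbb Eu(\cdot+S)$. It is non-negative and $k$-Lipschitz. By (4.2) and (4.7),
$$f'\ge1-C\varepsilon\ \text{ on }[0,\infty),\qquad f(x)\le u(x+5B)+C\varepsilon\le V_h(x+6B)+C\varepsilon .$$

Write $u=k(\cdot+a_h)^+-\omega_h$. For $z\ge0$, Proposition 4.3(2) and (4.4), with $z$ in place of $x$, give
$$\mathcal L_\alpha f(z)\le k\,\mathbb E\Big[g_\alpha(z+\tilde S_\alpha+a_h)\mathbf 1_{z+\tilde S_\alpha+a_h\ge0}-g_\alpha(Z_T+a_h)\mathbf 1_{T<\zeta'}\Big]+\frac{Ckh}\varepsilon .$$
The two terms in the expectation cancel outside $\mathcal E$.

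On $\mathcal E$ we have $z+\tilde S_\alpha\le H$, and also $Z_T\le H$ if $T<\zeta'$. The difference is then at most
$$\ell_\alpha(z+\tilde S_\alpha+a_h)+5+H .$$
On $\mathcal E\cap\{\tilde S_\alpha>B\}$ we have $H>B$, and the $\ell_\alpha$ term is at most $1/B$. Hence Lemma 4.1, (4.5) and Proposition 4.3(1) yield
$$\mathcal L_\alpha f(z)\le k\int_{-\infty}^B(\rho+\rho^*)(s)\,\ell_\alpha(z+s+a_h)\,ds+\frac{Ckh}{\varepsilon^2}.$$
By (3.4) and (4.7), $\langle\mathcal L_\alpha f(X)\rangle\le Ckh/\varepsilon^2=C\varepsilon$. Since $|\mathcal D|\le C$, identity (3.3) gives (4.6).

**Second case: $h^{-1/4}<k\le\infty$.** Here $\varepsilon=h^{1/4}$. Take the buffer $B=8\varepsilon$, so that $a_h\le3\varepsilon\le B/2$. Let
$$f=\int u(\cdot+\varepsilon s)\,\chi(s)\,ds,$$
where $\chi$ is a fixed smooth probability density supported in $[0,1]$. Then $f\ge0$, $f'\le k$, and $f'\ge1$ on $[0,\infty)$. Also $f(x)\le V_h(x+9\varepsilon)$.

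By Lemma 4.2(2) and (4.1),
$$\mathcal L_\alpha f\le\mathcal L_\alpha\psi_\alpha+Ch\ \text{ on }[0,\infty),\qquad\text{where }\psi_\alpha=f-\mathbb Ef(\cdot+Y_T).$$
Put $F_i(z)=\sup_{|y|\le\varepsilon}|f^{(i)}(z+y)|$. Since $u(y)-y^+$ has total variation at most $3$,
$$\|f^{(i)}\|_\infty\le C\varepsilon^{-i}\quad(1\le i\le4),\qquad\int F_i\le C\varepsilon^{1-i}\quad(i=3,4).$$
We have $|\mathbb EY_T|\le h$ and $\mathbb EY_T^2\le2h$. Taylor's formula therefore gives $|\psi_\alpha|+|\psi_\alpha'|\le Ch/\varepsilon^3$.

For $\psi_\alpha''$, use Taylor's formula on $\{|Y_T|\le\varepsilon\}$ and Chebyshev's inequality on its complement. This gives
$$|\psi_\alpha''(z)|\le\Phi(z):=hF_4(z)+\frac{3h}\varepsilon F_3(z)+\int\frac{2h\,F_3(z+y)}{\max(|y|,\varepsilon)^2}\,dy .$$
The function $\Phi$ does not depend on $\alpha$, and $\int\Phi\le Ch/\varepsilon^3$. By (3.1) and (3.4), $\langle\mathcal L_\alpha f(X)\rangle\le Ch/\varepsilon^3=C\varepsilon$. Again (3.3) gives (4.6). ∎

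### 4.4 Proportional reinsurance

**Theorem 4.5.** Let $k\in(1,\infty)$ and $0<qh\le1/2$. Assume either (P), or that $U\le\Sigma\sqrt{qh}$ almost surely. Then, with an absolute constant $C$,
$$0\le V(x)-V_h(x)\le C\,k\,\Sigma\,\sqrt{qh}\,\log\frac1{qh}\qquad\text{for all }x\ge0 .$$
In particular, this holds in the model (2.1) for every claim law with finite variance.

*Proof.* Under (2.2), apply Proposition 4.3 with $\varepsilon=2C_1\beta$ and $N=\lceil\log_2(1/h)\rceil$. Then $\Delta\le h$, the buffer $B$ is of order $\beta\log(1/h)$, and $p\le1/2$ for small $h$. Fix a regular, nearly optimal strategy from $x$.

**Step 1: reduction to a boundary term.** We now smooth only $\omega_h$. Put
$$d=a-a_h,\qquad f(z)=k(z+a)^+-\mathbb E\omega_h(z+S).$$
We have $f'\le k$ a.e., $f'\ge1$ on $[0,\infty)$, and $f\ge-CkB$ on $(-\infty,0]$. Also $f(x)\le u(x)+kd+CkB$.

Let $z\ge0$, and start the one-period policy at $z+S_\alpha$. By (4.3), $Z_T\le z+W$ on $\{T<\zeta'\}$, where
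$$W=\tilde S_\alpha^++(H-B)^+,\qquad\mathbb EW\le CB .$$
Since $g_\alpha$ is decreasing and convex, on this event
$$g_\alpha(Z_T+a_h)\ge g_\alpha(z+a)+j_\alpha(z+a)(d-W).$$
The complementary event has probability at most $p(z)\le1/2$. Using (4.4), Proposition 4.3(2) and $j_\alpha\ge1$, we get
$$\mathcal L_\alpha f(z)\le k\,p(z)\,g_\alpha^+(z+a)+k\,j_\alpha(z+a)\Big(-d+\frac{d^+}2+CB\Big).$$
Insert this into (3.3) and use (3.10). The terms $kd$ cancel, leaving
$$V(x)\le u(x)+\frac{kd^+}2+CkB+k\,\big\langle p(X)\,g_\alpha^+(X+a)\big\rangle .\tag{4.8}$$

**Step 2: the boundary term.** Let $\Psi(s)=\langle g_\alpha^+(X+a)\mathbf 1_{X<s}\rangle$. By compensation and (3.5),
$$\Psi(\infty)\le1+\langle\ell_\alpha(X+a)\rangle=1+\mathbb E[e^{-\zeta}(X_\zeta+a)^-]\le2 .$$
The definition of $p$ therefore gives
$$\big\langle p(X)\,g_\alpha^+(X+a)\big\rangle\le Ch+2\,\mathbb E\Psi(\Theta+\Xi).$$
If $U\le\beta$ almost surely, then $\Theta=\Xi=0$ and the last term vanishes.

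Under (P), define $\phi(0)=0$ and
$$\phi(s)=\min\Big\{1,\ \inf_{y>\beta}\frac{s+y}{G(y)}\Big\},\qquad s>0 .$$
This function is non-decreasing and concave, hence subadditive. Lemma 3.4(2), applied at $\max(s,y)$, shows that $\Psi\le C\phi$.

We have $\mathbb E\phi(\Xi)\le h\lambda\mathbb E[\phi(U);U>\beta]$. Together with Proposition 4.3(4), this gives
$$\begin{aligned}\mathbb E\phi(\Theta+\Xi)&\le C\beta\,\lambda\mathbb E[U\phi(U);U>\beta]\\&\le C\beta\int_{(\beta,\infty)}\min\Big\{\frac1\beta,\frac2{G(y)}\Big\}\,dG(y)\\&\le C\beta\int_0^1\min\Big\{\frac1\beta,\frac2v\Big\}\,dv\ \le\ C\beta\log\frac1h .\end{aligned}$$

**Step 3: conclusion.** In both cases, (4.8) becomes
$$V(x)-u(x)\le\frac{kd^+}2+CkB\qquad\text{for all }x\ge0 .$$
At $x=0$ the left side equals $kd$, so $d\le CB$. Finally, $u(x)\le V_h(x+B)\le V_h(x)+kB$. ∎

**Remark 4.6.** The policies in Lemma 4.2 pay no dividends between renewal dates. The proofs of Theorems 4.4 and 4.5 therefore remain valid if, in the definitions of $V_h$ and $u$, dividends are also restricted to those dates.

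## 5 Sharpness of the exponents

In both examples $q=1$, and every claim has the same small size $\delta$.

### 5.1 Two treaties

**Theorem 5.1.** For every $k_0>1$ there are $c_0,h_0>0$ with the following property. For all $k\in[k_0,\infty]$ and $0<h\le h_0$, there is a model with $q=1$ and two treaties in which
$$P_h\ge c_0\,\Sigma\,\min\{(kh)^{1/3},h^{1/4}\}.$$

*Proof.* Constants in this proof depend only on $k_0$. Choose $\gamma\in(0,1)$ with $1+6\gamma\le k_0$. For a constant $A\ge1$ to be fixed below, put
$$\delta=A^{-1}\min\{(kh)^{1/3},h^{1/4}\}.$$
As $h\to0$, both $\delta$ and $h/\delta^2$ tend to zero, uniformly in $k$. Consider the model
$$U=\delta,\quad\lambda=\gamma/\delta^2,\quad\mathcal U=\{0,1\},\quad R(\alpha,y)=\alpha y,\quad m(0)=1,\quad m(1)=\mu=1+4\gamma .$$
Then $\Sigma\le6$. Treaty $0$ leaves the insurer a positive riskless income, so (P) fails. We take $h$ small enough that $\lambda h\le1$ and $c(1)h\le\delta/8$.

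**Step 1: a safe continuous problem.** Let $w$ be the value over strategies that use treaty $1$ only when $X_{t-}\ge\delta$, never inject and never stop. Then $w\le V$, and $w(x)\le x+1+4\gamma$ by (3.3). As in Proposition 3.1, $w$ is locally Lipschitz and, almost everywhere,
$$w'\ge1,\qquad\mathcal L_0w\le0\ \text{ on }(0,\infty),\qquad\mathcal L_1w\le0\ \text{ on }(\delta,\infty).$$

We claim that $w(0)\ge1+\gamma$. Use treaty $1$ exactly when $X_{t-}\ge\delta$, and pay dividends at the barrier $\gamma$. Let
$$\varphi(x)=1+\gamma+(1+2\gamma)x-x^2,\qquad0\le x\le\gamma .$$
Then $\varphi'(\gamma)=1$ and $\mathcal L_1\varphi=(1+4\gamma)\varphi'-\gamma-\varphi\ge0$ on $[\delta,\gamma]$. For small $\delta$ we also have $\mathcal L_0\varphi\ge0$ on $[0,\delta]$. The claim follows from (3.3).

Until the surplus reaches $\delta$, the problem is deterministic. On $[0,\delta]$, the function $w(\delta)e^{x-\delta}$ is annihilated by $\mathcal L_0$ and has slope at least $1$. So it is optimal to pay nothing there, and $w(x)=w(0)e^x$ on $[0,\delta]$. We extend $w$ to negative $x$ by this formula.

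**Step 2: verification for $h$-strategies.** Let $f=w(\cdot-\delta/4)$. For small $\delta$ we have
$$1\le f=f'\le1+5\gamma\qquad\text{on }[-\delta,5\delta/4].$$
On $[0,\infty)$ we have $f'\ge1$, $\mathcal L_0f\le0$ and $\mathcal L_1f\le C_2\mathbf 1_{[0,5\delta/4]}$, almost everywhere. Here $C_2$ does not depend on $A$. For a plain $h$-strategy, (3.3) gives
$$J\le f(x)+C_2\big\langle\mathbf 1_{\alpha=1,\,X\le5\delta/4}\big\rangle-\mathbb Ee^{-\zeta}-\frac{\gamma}7\,k\mathcal I .\tag{5.1}$$

Consider the periods that start before $\zeta$ and use treaty $1$. Call such a period *exposed* if it starts with surplus at most $3\delta/2$. Call it an *entry* if it starts above $3\delta/2$ and the surplus reaches $[0,5\delta/4]$ during it. Let $n_1$ and $n_2$ be the expected numbers of exposed periods and of entries, each discounted from its starting date. The occupation term in (5.1) is at most $h(n_1+n_2)$.

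An entry ends with surplus at most $11\delta/8$. Before the next entry there must be either an exposed period or a time of at least $\delta/8$ under treaty $0$. Therefore
$$n_2\le n_1+\sum_{i\ge0}e^{-i\delta/8}\le n_1+9/\delta .$$

An exposed period contains two claims with conditional probability at least $(\lambda h)^2/6$. In that event, the company either goes bankrupt or injects at least $\delta/4$ during the period. Hence, for some $c_2>0$ independent of $A$,
$$\mathbb Ee^{-\zeta}+\frac\gamma7\,k\mathcal I\ge c_2\,n_1\frac{h^2}{\delta^4}\min(1,k\delta)\ge c_2A^3h\,n_1 .$$
Fix $A$ with $c_2A^3\ge2C_2$. Then (5.1) gives $V_h(x)\le w(x-\delta/4)+9C_2h/\delta$. For small $h$ the last term is less than $\delta/8$. Thus, for every $x\ge0$,
$$V_h(x+\delta/8)<w(x-\delta/8)+\delta/8\le w(x)\le V(x).$$
It follows that $P_h\ge\delta/8$. ∎

### 5.2 Proportional reinsurance under the expected value principle

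In the next example, continuous adjustment lets the insurer arrange that almost all of its last claim goes unpaid. Fixed dates prevent this.

**Theorem 5.2.** For every $k\in(1,\infty)$ there are $c_0,h_0>0$ with the following property. For each $0<h\le h_0$, there is a model of the form (2.1), with $q=1$ and $\eta_2=2\eta_1$, in which
$$V(0)-V_h(0)\ge c_0\,\Sigma\,\sqrt h .$$

*Proof.* Constants in this proof depend only on $k$. Choose $\gamma\in(0,1)$ with $e^{2\gamma^2}<k$, and let
$$U=\delta=\sqrt h,\qquad\lambda=1/h,\qquad\eta_1=\gamma\delta,\qquad\eta_2=2\gamma\delta .$$
Then $\sigma=1$, $\mu=\gamma$ and $m(\alpha)=\gamma(2\alpha-1)\le\gamma\alpha^2$. Lemma 3.4(1) with $s=\delta$ shows that every plain strategy satisfies
$$\langle\alpha^2\mathbf 1_{X\le3\delta}\rangle\le C\delta(\delta+\mathcal I).\tag{5.2}$$

Let $v_\gamma$ be an increasing solution of $\frac12v''+\gamma v'=v$ with $v(0)=0$. It is strictly concave to the left of its unique inflection point $b_\gamma>0$. Normalise it by $v_\gamma'(b_\gamma)=1$, and continue it linearly beyond $b_\gamma$.

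Then $v_\gamma(b_\gamma)=\gamma$, so $b_\gamma<\gamma$. Also $v_\gamma''\ge-2\gamma v_\gamma'$ on $[0,b_\gamma]$. Hence
$$p_0:=v_\gamma'(0)\in(1,k).$$

Let $v_\pm$ and $b_\pm$ be the corresponding functions and points for the parameters $\gamma\pm\sqrt\delta$. We have $v_\pm'(0)\to p_0$, and the functions $v_\pm''$ are uniformly Lipschitz on $[-1,\infty)$. Thus, on $[0,\infty)$,
$$\mathcal L_\alpha v_\pm=m(\alpha)v_\pm'+\tfrac12\alpha^2v_\pm''-v_\pm+O(\alpha^3\delta).$$
Since $v_\pm'\ge1$, it follows for small $\delta$ that
$$\mathcal L_\alpha v_+\le(\alpha^2-1)v_+\le0\ \text{ on }[0,\infty),\qquad\mathcal L_1v_-\ge0\ \text{ on }[0,b_-].$$
Fix $\varsigma\in(0,1/2)$ and put $f_\pm=v_\pm(\cdot+(1-\varsigma)\delta)$. The constants below do not depend on $\varsigma$.

**Step 1: a lower bound for $V(0)$.** Never inject, and pay dividends at the barrier $b_--(1-\varsigma)\delta$. Use retention $\varsigma$ when $X_{t-}\in[\varsigma\delta,\delta)$ and retention $1$ otherwise. This is admissible for small $\delta$.

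Ruin can occur only from a surplus below $\varsigma\delta$, so $f_-(X_\zeta)\le0$. We have $\mathcal L_\varsigma f_-\ge-C$ on $[0,\delta]$. By (5.2), the expected discounted time under retention $\varsigma$ is at most $C\delta^2/\varsigma^2$. So (3.3) gives $V(0)\ge f_-(0)-C\delta^2/\varsigma^2$. As $\varsigma$ is arbitrary,
$$\liminf_{h\to0}V(0)/\delta\ge p_0 .\tag{5.3}$$

**Step 2: an upper bound for $V_h(0)$.** Take a plain $h$-strategy from $0$, and let
$$n=\lambda\big\langle\mathbf 1_{\alpha>1/2,\,X<\varsigma\delta}\big\rangle .$$
For small $\delta$, there is $c_1>0$ such that $1+c_1\le f_+'\le k-c_1$ on $[-\delta,\delta]$. We always have $f_+(X_\zeta)\ge-k\varsigma\delta$. Moreover, $f_+(X_\zeta)<0$ requires both $\alpha_\zeta>1/2$ and $X_{\zeta-}<\varsigma\delta$. Hence (3.3) gives
$$J+c_1\big(\mathcal I+\mathcal D[0,\delta]\big)\le f_+(0)+k\varsigma\delta\min(1,n).\tag{5.4}$$

Suppose that $J\ge f_+(0)$. Then $\mathcal I+\mathcal D[0,\delta]\le C\varsigma\delta$. Let $n_1$ be the expected discounted number of claims that arrive while $\alpha>1/2$ and $X\le3\delta$. By (5.2), $n_1\le C$.

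Let $n_2$ be the expected discounted number of periods with $\alpha>1/2$ that start in $[0,\delta]$. In such a period the surplus stays below $3\delta$, and a claim arrives with probability $1-e^{-1}$. So $n_2\le Cn_1\le C$.

Now follow $X\wedge\varsigma\delta$ through a period with $\alpha>1/2$, before bankruptcy. Premiums increase it at rate at least $1/(2\delta)$ while $X<\varsigma\delta$. Its net increase over the period is at most $\varsigma\delta$, and is non-positive unless the period starts in $[0,\delta]$. It decreases only through dividends paid from $[0,\delta]$, and by at most $\varsigma\delta$ at each claim counted in $n_1$. Summing over periods, we obtain
$$\frac1{2\delta}\cdot\frac n\lambda\le e^h\big(\varsigma\delta(n_1+n_2)+\mathcal D[0,\delta]\big)\le C\varsigma\delta .$$
Since $\lambda=\delta^{-2}$, this says that $n\le C\varsigma$. By (5.4), $J\le f_+(0)+C\varsigma^2\delta$. The same bound is trivial when $J<f_+(0)$. Therefore
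$$\limsup_{h\to0}V_h(0)/\delta\le p_0(1-\varsigma)+C\varsigma^2 .$$
For a small fixed $\varsigma$, the right side is less than $p_0$. Together with (5.3) and $\Sigma\le2$, this proves the theorem. ∎

## 6 Conclusion

In this paper, we determined how much capital an insurer may need in order to make up for fixed renewal dates, when claims have finite variance. Over all per-claim treaties with non-negative net premium, and for injection costs bounded away from $1$, the worst case has exact order
$$\Sigma\min\{(kqh)^{1/3},(qh)^{1/4}\}\qquad\text{as }qh\to0 .$$
Access to capital at a fixed finite cost thus improves the exponent from $1/4$ to $1/3$. For the proportional treaties of [1], it improves further to $1/2$. The upper bounds hold for every claim intensity and claim law, and they remain valid when dividends too are paid only at renewal dates.

Two questions remain open. We do not know whether the logarithm in Theorem 4.5 is necessary. We have also not determined the sharp exponent under (P) when injections are forbidden; Theorem 4.4 shows that it is at least $1/4$.
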